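# Do Imitating Radios Ever Settle? Route Extinction in Same-Channel Spectrum Access with Measured Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the long-run behavior of the same-channel imitation policy of Iellamo, Chen and Coupechoux, under which each Secondary User (SU) alternates between two channels and learns only from the SUs it meets there. We call such a pair of channels a *route*, and ask what becomes of the routes once the loads are in equilibrium. We consider a large number $N$ of SUs, a fixed number $C$ of channels, uniformly random initial choices, a zero imitation threshold, and payoffs measured over a fixed number of slots. With high probability, the loads approach the Nash equilibrium in $O(N\log N)$ iterations and stay near it for an exponentially long time. The routes, however, die out. After $\Theta(N^2)$ iterations at most $2C-1$ of the $C^2$ routes remain, and they form the support of a vertex of a transportation polytope. Every vertex has probability bounded away from zero, including the one at which all SUs stop switching. For two channels and proportional imitation, we compute the limiting probability of that outcome. Finally, the population adapts to a change of primary activity occurring well before iteration $N^2$, whereas well after it some channel can never again hold more than half of the SUs on average.

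## I. Introduction

A cognitive radio network lets unlicensed secondary users (SUs) transmit in the gaps left by licensed primary users (PUs). The SUs do not know how often each channel is free. An access policy must therefore discover a good allocation, and discover another when the PU activity changes.

Iellamo, Chen and Coupechoux [1] proposed to find the allocation by imitation. In their most practical scenario, an SU hears only the SUs on its current channel, and compares the payoffs they obtained one iteration earlier. It then goes either to a neighbor's previous channel or back to its own. Each SU thus commutes along a *route* of two channels, and the commuters carry all the information that passes between channels. Imitation can empty a route but cannot open one.

In this paper, we ask whether this network of routes survives its own use. In particular, do the SUs ever stop switching, and do they remain able to learn? The same-channel analysis of [1] does not reach these questions. It treats infinite populations and fixed horizons, and proves convergence under the approximation that the SUs on a channel are a representative sample of the population.

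We analyze the finite population without that approximation. We assume a fixed set of channels, a uniformly random start, a zero imitation threshold, and payoffs measured over any fixed number of slots. As $N\to\infty$, we obtain the following results.

- **Extinction.** While the loads stay near the Nash equilibrium (NE), the routes shrink to a forest in $\Theta(N^2)$ iterations. The forest lasts for an exponentially long time.
- **A random outcome.** Both a complete stop and exponentially prolonged switching have probability bounded away from zero. For two channels under proportional imitation, we give the limiting probabilities.
- **A finite lifetime.** The ability to follow an arbitrary change of PU activity is lost on the time scale $N^2$.

The main difficulty is to follow the process until routes are exactly empty, including where the route graph disconnects and the force restoring the loads vanishes.

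Section II gives the model. Section III establishes convergence and extinction, and Section IV studies the surviving routes. Section V evaluates the two-channel case. Section VI reviews related work and Section VII concludes. Detailed proofs are in the Appendix.

## II. System Model and Problem Formulation

In this section, we describe the network and write the policy as a Markov chain on tables.

### A. System Model

There are $N$ SUs and $C\ge2$ channels. Channel $i$ is free in a slot with probability $\mu_i\in(0,1)$, independently over slots and channels. An iteration lasts $L$ slots, and $Z_i(t)$ denotes the fraction of them in which channel $i$ is free. Each of the $n_i(t)$ SUs on that channel receives the payoff $Z_i(t)/n_i(t)$.

The mean of this payoff is the utility used in [1], where the measurement error is neglected. We keep the error, with $L$ arbitrary but fixed. At the NE of the large-population game, channel $i$ carries the fraction $x_i^*=\mu_i/\sum_l\mu_l$ of the SUs [1, Theorem 1].

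### B. Imitation on the Same Channel

At iterations $0$ and $1$, all choices are independent and uniform. Under the proportional imitation policy PISAP, an SU at iteration $t\ge1$ samples a uniform SU on its current channel, possibly itself. Let $U$ and $U'$ be their respective payoffs at $t-1$. With probability $\sigma[U'-U]^+$, where $0<\sigma\le1$, the SU goes to the channel that the sampled SU used at $t-1$. Otherwise it returns to its own channel of iteration $t-1$, as in the dynamic of [1, Theorem 7].

**Definition 1.** An SU is on *route* $(a,b)$ at iteration $t$ if it used $a$ at the even one of the iterations $t-1,t$ and $b$ at the odd one. The case $a=b$ is allowed. The *table* $x(t)$ lists the fraction $x_{ab}$ of SUs on each route.

The row sums $r_a$ and column sums $s_b$ are the loads at even and odd iterations. Steps alternate between *row steps*, in which an SU may change its row, and *column steps*. A change of route is called a *move*. The payoffs used in a row step, and their column averages, are
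$$\pi_a=\frac{Z_a}{Nr_a},\qquad \bar\pi_b=\sum_a\frac{x_{ab}}{s_b}\pi_a .$$
Here $Z=Z(t-1)$ is independent of the tables up to time $t$. Empty rows and columns are ignored.

Except in Section V, we use only the following two properties and their transposes for column steps. The constants $\kappa,\sigma>0$ and $\beta\ge0$ are fixed.

- **(A1)** Given $x$ and $Z$, the SUs move independently, with probabilities determined by $x$, $Z$ and their routes. The only moves in a row step are from $(a,b)$ to $(a',b)$, with probability at most $\kappa(x_{a'b}/s_b)\max_i\pi_i$.
- **(A2)** The increments satisfy $\mathbb E[\Delta x_{ab}\mid x,Z]=\sigma x_{ab}(1-\beta\bar\pi_b)(\pi_a-\bar\pi_b)$.

PISAP has $\beta=0$. The value $\beta=1/2$ gives the mean dynamic of double imitation in the proof of [1, Theorem 9].

### C. The Equilibrium Polytope

We measure the distance to the NE by
$$D(x)=\max_i\max\{|r_i-x_i^*|,\ |s_i-x_i^*|\}.$$
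The nonnegative matrices with $D=0$ form a transportation polytope $\mathcal P$ of dimension $(C-1)^2$. Thus the NE fixes the loads but leaves the routes undetermined.

We view routes as edges between rows and columns. A vertex $v$ of $\mathcal P$ is the only point of $\mathcal P$ supported in $\operatorname{supp}v$. This support is a forest, so it has at most $2C-1$ routes. At the vertex $\operatorname{diag}(x^*)$, no SU switches channels.

Throughout, $N\to\infty$ with all other parameters fixed, and *w.h.p.* means with probability tending to one. The letters $c$ and $K$ denote positive constants independent of $N$, which may change from line to line.

## III. Convergence and Route Extinction

In this section and the next, we assume the model of Section II with any rule satisfying (A1) and (A2).

### A. Convergence of the Loads

We first show that the loads reach the NE and stay there, whatever happens to the routes.

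**Theorem 1.** *There is a time $t_0=O(N\log N)$ such that w.h.p. $D(x(t))\le N^{-2/5}$ for all $t_0\le t\le N^3$. For each fixed $\delta>0$, there is $c>0$ such that w.h.p. $D(x(t))\le\delta$ for all $t_0\le t\le e^{cN}$.*

*Proof.* A quadratic potential brings the loads near $x^*$. An estimate on each cut between channels keeps them there, however few routes cross the cut. See Appendix B. ∎

### B. Extinction of the Routes

By (A1), the support of $x(t)$ can only shrink. Let $\tau_1$ be the first iteration at which some route is empty. Let $\tau\ge\tau_1$ be the first iteration at which the support equals that of a vertex of $\mathcal P$. We call this vertex the *terminal vertex* $V$.

**Theorem 2.** *There are $c,K>0$ such that, for every $\theta>0$,*
$$\limsup_{N\to\infty}\mathbb P(\tau_1\le\theta N^2)\le K\theta,\qquad \limsup_{N\to\infty}\mathbb P(\tau>\theta N^2)\le Ke^{-c\theta}.$$
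*Moreover, w.h.p. $\operatorname{supp}x(t)=\operatorname{supp}V$ for all $\tau\le t\le e^{cN}$.*

*Proof.* We outline the argument, which is given in full in Appendix C. Up to $O(N^{-2})$, the relative growth rate of a route is a row term plus a column term. These terms cancel in
$$\Lambda_z(x)=\sum_e z_e\log x_e$$
whenever $z$ has zero row and column sums. The quantities $\Lambda_z$ therefore diffuse on the time scale $N^2$. From them we build a bounded function that decreases in expectation by $cN^{-2}$ per step, as long as the support carries more than one point of $\mathcal P$. A second function handles the remaining routes that no such point uses. ∎

### C. Discussion

The representative-sample approximation [1, Eq. (7)] corresponds to the product table $x_{ab}=r_as_b$. Lemma 3 in the Appendix shows that the table is asymptotically of this form for $o(N^2)$ iterations. By Theorem 2, it is not so after $\tau$. By Theorem 1, the loads remain at the NE throughout this change.

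## IV. The Surviving Routes

We now turn to the terminal vertex and its effect on later learning.

### A. Whether the SUs Settle

We say that the population *settles* if $V=\operatorname{diag}(x^*)$. In that case no SU ever switches again. Otherwise, by Theorems 1 and 2, w.h.p. a positive fraction of the SUs switch at every iteration from $\tau$ until $e^{cN}$.

**Theorem 3.** *For every vertex $v$ of $\mathcal P$, we have $\liminf_{N\to\infty}\mathbb P(V=v)>0$. In particular, the probability of settling is bounded away from $0$ and $1$.*

*Proof.* The table reaches any given neighborhood of $v$ with probability bounded away from zero. From a small neighborhood, it is unlikely to end elsewhere. See Appendix D. ∎

### B. Loss of Adaptivity

**Theorem 4.** *Suppose that the availabilities equal $\mu$ up to a deterministic iteration $T=T(N)$.*

1. *If $T=o(N^2)$ and the availabilities then change to a fixed $\mu'\in(0,1)^C$, then w.h.p. the loads are within $N^{-2/5}$ of the new NE after $O(N\log N)$ further iterations.*
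2. *If $T/N^2\to\infty$, then w.h.p. there is a channel $i$, determined by $x(T)$, such that whatever the later availabilities,*
$$n_i(t)+n_i(t+1)\le N\qquad\text{for all }t\ge T.$$

*Proof.* The steps up to $T+2$ use the old payoffs. If $T=o(N^2)$, Lemma 3(i) shows that at this time w.h.p. the loads are bounded below and the log odds ratios are $o(1)$. Lemma 3(ii), applied to $\mu'$ with a smaller $\gamma$, gives part 1.

In part 2, w.h.p. $\tau\le T$. If some route $(i,i)$ is missing from $V$, no SU ever uses $i$ twice in succession, which gives the inequality. Otherwise $\operatorname{diag}(x^*)$ is supported in $\operatorname{supp}V$, so it equals $V$. No move is then possible, and we take a least loaded channel. ∎

Suppose, for instance, that at an iteration $T\gg N^2$ a uniformly chosen channel acquires more than half of the total availability. With probability at least $1/C-o(1)$, the loads never converge to the new NE.

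This failure is caused by the channel constraint. Without it, PISAP has load drift exactly $h(x_a^*-r_a)$, where $h=\sigma\sum_l\mu_l/N$. The two load estimates in the proof of Lemma 3 then need no control of odds ratios. They give the conclusion of part 1 for every $T\le e^{cN}$.

## V. Evaluation for Two Channels

In this section, we compute the probability of settling for PISAP with $C=2$. Assume $x_1^*\le x_2^*$ and put
$$\nu=x_1^*x_2^*,\qquad W=\frac{Z_1}{x_1^*}-\frac{Z_2}{x_2^*},\qquad \chi=\frac{\sigma\,\mathbb EW^2}{\mathbb E|W|},\qquad \omega(u)=u(2\nu-u)\,e^{\chi u(2\nu-u)/\nu}.$$

**Theorem 5.** *For PISAP on two channels,*
$$\lim_{N\to\infty}\mathbb P(\text{the population settles})=\frac{\int_\nu^{x_1^*}\omega(u)\,du}{\int_0^{x_1^*}\omega(u)\,du}.$$

*Proof.* The polytope is a segment, and $\int\omega$ is a scale function for the motion along it. See Appendix E. ∎

For equally available channels the limit is $1/2$. If we let $L\to\infty$ or $\sigma\to0$ after $N\to\infty$, then $\chi\to0$ and the formula becomes
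$$1-\frac{2(x_2^*)^3}{3x_2^*-1}.$$
For the example $\mu=(0.3,0.8)$ of [1, Fig. 1], this equals $549/1573\approx0.35$. The outcome therefore remains random however accurate the measurements are made.

## VI. Related Work

Proportional and double imitation, including their use with random payoffs, are due to Schlag [3], [4]. The same-channel policies were introduced in [1] and developed in [2], with convergence to the NE as the goal. Chen and Huang [5] study imitative spectrum access over a social graph. In our setting, the contact structure is created by the strategies themselves.

For finite, fully mixed populations, known results give long survival. Ackermann *et al.* [6] show, for a class of singleton congestion games, that imitation is exponentially unlikely to empty a resource in polynomial time. Zino, Como and Fagnani [7] prove exponentially long permanence near evolutionarily stable states of potential games. Theorem 1 is a result of this kind. Theorems 2 and 4 show that, under the channel constraint, such stability coexists with a polynomial lifetime for adaptation. To our knowledge, this effect has not been studied before.

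The idea that noise moves a population along a manifold of equilibria is well established; see Katzenberger [8] and Parsons and Rogers [9]. Dobrinevski and Frey [10] use conserved products to study extinction in Lotka–Volterra models. The manifold reductions assume a nondegenerate attraction, which fails here when the routes disconnect, so we use direct drift estimates. The cancellation in $\Lambda_z$ is the classical invariance of odds ratios under matrix scaling [11]. Random motion along cycles until a forest remains is used by design in dependent rounding [12].

## VII. Conclusion and Further Work

With measured payoffs and a zero threshold, same-channel imitation finds the NE and then loses routes until only a random forest is left. This takes $\Theta(N^2)$ iterations and ends the population's ability to follow arbitrary changes of PU activity. Our results do not cover exact payoffs, positive thresholds, or a number of channels growing with $N$. These cases, and the law of $V$ for $C\ge3$, are left for further work.

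## Appendix

### A. One-Step Estimates

Let $x_{\min}=\min_i x_i^*$ and fix $0<\gamma\le x_{\min}/4$. A table is *regular* if all its row and column sums are at least $\gamma$. Put
$$p_a=\frac{x_a^*}{r_a},\quad q_b=\frac{x_b^*}{s_b},\quad \bar p_b=\sum_a\frac{x_{ab}p_a}{s_b},\quad \bar q_a=\sum_b\frac{x_{ab}q_b}{r_a},\quad w_{aa'}=\sum_b\frac{x_{ab}x_{a'b}}{s_b},$$
and $h=\sigma\sum_l\mu_l/N$. For a set $S$ of rows, $r(S)$, $x^*(S)$ and $x(S,b)$ denote sums over $S$, and $w(S)=\sum_{a\in S,a'\notin S}w_{aa'}$. The norm $|\cdot|$ is Euclidean.

Expectations of increments are conditional on the current table, and $N$ is large. We treat row steps, column steps being symmetric. Let $Y$ be the number of moves in a step.

**Lemma 1.** *In a row step from a regular table, the following hold.*

*(a) $\mathbb Ee^{2Y}\le K$. If $X$ counts the moves of some specified kinds, then $\mathbb E[Xe^{2Y}]\le K\,\mathbb EX$ and $\mathbb P(X=Y=1)\ge c\,\mathbb EX$.*

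*(b) The expected number of moves from $S\times\{b\}$ to $S^c\times\{b\}$ lies between $c$ and $K$ times $x(S,b)\,x(S^c,b)$.*

*(c) We have*
$$\mathbb E\Delta x_{ab}=hx_{ab}(p_a-\bar p_b)+O(x_{ab}N^{-2}),\tag{1}$$
$$\mathbb E\Delta r(S)=h\sum_{a\in S,a'\notin S}w_{aa'}(p_a-p_{a'})+O(w(S)N^{-2}).\tag{2}$$

*Proof.* All payoffs are at most $K/N$. Given $Z$, the SUs therefore move independently, each with probability at most $K/N$. Writing $X$ as a sum over SUs and factoring out the contribution of the others gives (a).

The upper bound in (b) follows from (A1). For the lower bound, consider the event that $Z=0$ on $S$ and $Z=1$ off $S$, which has probability at least $c$. On it, $\pi_a=0$ for $a\in S$ and $\bar\pi_b\ge x(S^c,b)/N$. By (A2), the expected net outflow is at least $c\,x(S,b)x(S^c,b)$ SUs.

For (c), average (A2) over $Z$. In (2), the terms with both rows in $S$ cancel. ∎

Let $Y_e$ count the moves into or out of route $e$. Then $\mathbb EY_e$ and $\mathbb E[YY_e]$ are at most $Kx_e$. If $x_e\le\gamma/2$, then with probability at least $cx_e$ there is exactly one move and it leaves $e$.

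By (a), the event $Y>cN$ is exponentially unlikely. We discard it in Taylor expansions of polynomially bounded functions, at a cost smaller than every power of $1/N$. In $\Lambda_z$ we read an empty entry as $1/N$, so that $\Lambda_z$ is always finite.

**Lemma 2.** *Fix $\eta>0$. Let $z\ne0$ have zero row and column sums. If $x$ is regular and $x_e\ge\eta$ on $\operatorname{supp}z$, then for $k=2,3$,*
$$|\mathbb E\Delta\Lambda_z|\le K|z|N^{-2},\qquad \mathbb E|\Delta\Lambda_z|^k\le K|z|^kN^{-k},\qquad \mathbb E(\Delta\Lambda_z)^2\ge c|z|^2N^{-2}.$$

*Proof.* The upper bounds follow from Taylor's formula and (1), because $\sum z_{ab}(p_a-\bar p_b)=0$.

Some column $b$ of $z$ has an entry at least $c|z|$, and hence also a negative entry. The at most $C$ numbers $z_{ab}/x_{ab}$, taken over occupied routes, thus leave a gap of length at least $c|z|$ between $0$ and their maximum. Let $S$ be the set of rows above the gap. Both $x(S,b)$ and $x(S^c,b)$ are at least $\eta$. By Lemma 1, with probability at least $c$ the only move goes from $S\times\{b\}$ to $S^c\times\{b\}$. Such a move changes $\Lambda_z$ by at least $c|z|/N$ in absolute value. ∎

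We also use two consequences of optional stopping, for a nonnegative process that starts below $K$.

- **(F1)** If its expected increments are at most $K$ before a stopping time, then it stops within $T$ steps at a value at least $B$ with probability at most $K(1+T)/B$.
- **(F2)** If its expected increments are at most $-cN^{-2}$ before a stopping time, then that time has mean at most $KN^2$.

### B. Proof of Theorem 1

Let $\Lambda(x)$ be the vector of log odds ratios
$$\Lambda_{ab}=\log\frac{x_{ab}x_{CC}}{x_{aC}x_{Cb}},\qquad a,b<C.$$
If $|\Lambda|\le R$, every ratio $x_{ab}x_{a'b'}/(x_{ab'}x_{a'b})$ lies in $[e^{-4R},e^{4R}]$. Clearing denominators and summing over $a',b'$ gives
$$e^{-4R}r_as_b\le x_{ab}\le e^{4R}r_as_b.\tag{3}$$
For fixed $R$ and regular $x$, the same calculation with empty entries read as $1/N$ shows that there are no empty entries.

**Lemma 3.** *Fix $0<\delta\le1/8$. Start from a table with all loads at least $2\gamma$ and $|\Lambda|\le\delta/2$.*

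*(i) The probability that, within $T\le N^3$ steps, the table becomes irregular or $|\Lambda|$ exceeds $\delta$ is at most $KT/N^2+o(1)$.*

*(ii) For a large constant $A$, w.h.p. $D\le N^{-9/20}$ after $\lceil AN\log N\rceil$ steps.*

*Proof.* Stop the process at the first of the two events in (i). Until then, (3) bounds all entries below. By Lemma 2, each coordinate of the stopped $\Lambda$ has total drift and martingale variance at most $KT/N^2$. Doob's inequality bounds the probability of stopping with $|\Lambda|>\delta$ by $KT/N^2$.

Next, (3) gives $\bar p_b\le e^{1/2}$. If $r_a\le2\gamma$, it follows that
$$\mathbb E\Delta r_a\ge h(x_a^*-e^{1/2}r_a)-KN^{-2}\ge c/N.$$
For small fixed $\lambda>0$, the process $\exp(\lambda N(2\gamma-r_a))$ therefore has nonpositive drift when $r_a\le2\gamma$. Otherwise its next value has mean at most $K$. By (F1), the probability of stopping at an irregular table is at most $KTe^{-cN}$. This proves (i).

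For (ii), let
$$Q=\sum_a\frac{(r_a-x_a^*)^2}{x_a^*}=\frac12\sum_{a,a'}x_a^*x_{a'}^*\Big(\frac1{p_a}-\frac1{p_{a'}}\Big)^2.$$
Before stopping we have $w_{aa'}\ge c$, so (2) gives
$$\mathbb E\Delta Q=-h\sum_{a,a'}w_{aa'}p_ap_{a'}\Big(\frac1{p_a}-\frac1{p_{a'}}\Big)^2+O(N^{-2})\le-\frac{cQ}N+\frac K{N^2}.$$
Column steps leave $Q$ unchanged. After $\lceil AN\log N\rceil$ steps, $\mathbb E[Q;\text{ not stopped}]\le K/N$. Markov's inequality, part (i) and the same argument for columns give (ii). ∎

**Lemma 4.** *There is $c_0>0$ with the following property. If $N^{-1/2}\le\delta\le x_{\min}/2$ and $D(x)\le c_0\delta$, then, whatever the support of $x$, the probability that $D$ exceeds $\delta$ within $T$ steps is at most $KTe^{-cN\delta^2}$.*

*Proof.* Put $\eta=x_{\min}^2/2$. For a set $S$ of rows, let
$$\phi_S=r(S)-m-\delta m(1-m),\qquad m=x^*(S),$$
and define the same quantities for columns. They vanish for the empty and the full set. If $c_0$ is small, they are all initially nonpositive. Stop when one of them exceeds $\eta\delta$. Until then $D<\delta$, as singletons and their complements show.

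Suppose that the process has not stopped and that $\phi_S\ge0$. For $a\in S$ and $a'\notin S$, both $\phi_{S\setminus\{a\}}-\phi_S$ and $\phi_{S\cup\{a'\}}-\phi_S$ are at most $\eta\delta$. Expanding these inequalities yields
$$\frac{r_a}{x_a^*}-1\ge\delta\Big(1-2m+\frac{x_{\min}}2\Big),\qquad \frac{r_{a'}}{x_{a'}^*}-1\le\delta\Big(1-2m-\frac{x_{\min}}2\Big).$$
Hence $p_{a'}-p_a\ge c\delta$, and (2) gives $N\,\mathbb E\Delta r(S)\le-c\delta w(S)$.

The number of moves across the cut has mean at most $Kw(S)$. By Lemma 1(a),
$$\mathbb Ee^{\lambda N\Delta r(S)}\le1-c\lambda\delta w(S)+K\lambda^2w(S)\le1$$
when $\lambda$ is a small constant times $\delta$. If instead $\phi_S<0$, the next value of $e^{\lambda N\phi_S}$ has mean at most $K$. Apply (F1) to each process $e^{\lambda N\phi_S}$, with $B=e^{\lambda N\eta\delta}$. ∎

The initial table converges in probability to the uniform table, so Lemma 3 applies. Take $t_0=1+\lceil AN\log N\rceil$. Lemma 4, with $\delta=N^{-2/5}$ and then with $\delta$ fixed, proves Theorem 1. ∎

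### C. Proof of Theorem 2

From now on, $\epsilon=N^{-2/5}$, and $\rho$ is the first time $t\ge t_0$ at which $D>\epsilon$.

For a set $\mathcal E$ of routes, let $\mathcal P_{\mathcal E}$ be the face of $\mathcal P$ consisting of the points supported in $\mathcal E$. Hoffman's bound [13] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. If $\mathcal P_{\mathcal E}$ is empty, compactness gives $D\ge c$ on tables supported in $\mathcal E$. Hence, when $D(x)$ is small and $\operatorname{supp}x\subseteq\mathcal E$,
$$\mathcal P_{\mathcal E}\ne\emptyset\quad\text{and}\quad\operatorname{dist}(x,\mathcal P_{\mathcal E})\le KD(x).\tag{4}$$

For $y\in\mathcal P$, put $\Pi_y(x)=\prod_{e\in\operatorname{supp}y}x_e^{y_e/2}$. Let $n_{\mathcal P}$ be the number of vertices of $\mathcal P$. Fix $m_0>0$ such that $\Pi_v(x)\ge2m_0$ whenever $v$ is a vertex and $x\ge v/(2n_{\mathcal P})$ entrywise. Define the bounded functions
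$$G_{y,v}=\frac{\Pi_y}{\max(\Pi_v,m_0)}.$$

**Lemma 5.** *Fix $y,v\in\mathcal P$ and put $\xi=\min_{e\in\operatorname{supp}y}x_e$. There is $\xi_0>0$ such that $\mathbb E\Delta G_{y,v}\le-cN^{-2}$ whenever $x$ is regular, $\Pi_v(x)\ge2m_0$ and $0<\xi\le\xi_0$.*

*Proof.* The hypothesis on $\Pi_v$ gives $x_e\ge c$ on $\operatorname{supp}v$. Let $J=\operatorname{supp}y\setminus\operatorname{supp}v$, and put
$$\delta_e=\frac{\Delta x_e}{x_e},\qquad \zeta_e=\sqrt{1+\delta_e}-1.$$
Then $\zeta_e=(\delta_e-\zeta_e^2)/2$ and $|\zeta_e|\le|\delta_e|$. A step multiplies $G=G_{y,v}$ by $H\prod_J(1+\zeta_e)^{y_e}$, where
$$H=\prod_{\operatorname{supp}v}(1+\delta_e)^{(y_e-v_e)/2}=1+\frac12\sum_{\operatorname{supp}v}(y_e-v_e)\delta_e+O(Y^2/N^2).$$
Since $\sum_Jy_e\le1$, the weighted arithmetic–geometric mean inequality bounds the product over $J$ by $1+\sum_Jy_e\zeta_e$. Therefore
$$\frac{\Delta G}G\le\frac12\sum_e(y_e-v_e)\delta_e-\frac12\sum_Jy_e\zeta_e^2+K\frac{Y^2}{N^2}+K\frac YN\sum_J|\delta_e|.$$

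The first sum has mean $O(N^{-2})$ by (1), because $y-v$ has zero row and column sums. The last two terms also have mean $O(N^{-2})$, because
$$\mathbb E[Y|\delta_e|]\le\frac{\mathbb E[YY_e]}{Nx_e}\le\frac KN.$$
For small $\xi_0$, the route attaining $\xi$ belongs to $J$. With probability at least $c\xi$ it loses exactly one SU, and then $|\zeta_e|\ge1/(2N\xi)$. Thus
$$\mathbb E\Delta G\le GN^{-2}(K-c/\xi).$$
Since $G\ge c\sqrt\xi$, the lemma follows for small $\xi_0$. ∎

**Lemma 6.** *Suppose that $D(x)\le\epsilon$ and that $\mathcal E=\operatorname{supp}x$ is not the support of a vertex. The expected time until a route of $\mathcal E$ becomes empty or $D>\epsilon$ is at most $KN^2$.*

*Proof.* By (4), the face $\mathcal P_{\mathcal E}$ is nonempty.

**Case 1: the face has positive dimension.** Let $y$ be the average of its vertices. Define
$$\Phi=\min_v\big(1-e^{-AG_{y,v}}\big),$$
where $v$ ranges over these vertices and $A$ is a constant to be chosen.

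By (4), $x$ is within $K\epsilon$ of a convex combination of the vertices, one of which has weight at least $1/n_{\mathcal P}$. A vertex $v$ attaining the minimum in $\Phi$ therefore satisfies $\Pi_v(x)\ge2m_0$. Write $G=G_{y,v}$. Then $\Delta\Phi\le\Delta(1-e^{-AG})$.

Take $\xi_0$ valid for all these vertices. If $\xi\le\xi_0$, Lemma 5 and concavity give $\mathbb E\Delta\Phi\le-cN^{-2}$ for any fixed $A$. If $\xi>\xi_0$, then $G=\exp(\Lambda_{y-v}/2)$ near $x$, and $y\ne v$. Lemma 2 gives
$$\mathbb E\Delta\Phi\le Ae^{-AG}(K-cA)N^{-2}+O(N^{-3}),$$
with $K$ and $c$ independent of $A$. Choose $A>K/c$ and apply (F2).

**Case 2: the face is a single vertex $v$.** Put
$$F=\operatorname{supp}v,\qquad J=\mathcal E\setminus F\ne\emptyset,\qquad M=\sum_Jx_e.$$
By (4), both $|x-v|$ and $M$ are $O(\epsilon)$. We construct a corrected version of $M$ with almost no upward drift.

In this case $\Delta$ denotes the increment over a *round*, meaning a row step followed by a column step. Apply (1) to both steps. The row step changes $q_b-\bar q_a$ by $O(Y/N)$, and $\mathbb E[YY_e]\le Kx_e$. Hence, for $e=(a,b)$,
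$$\mathbb E\Delta x_e=hx_eg_e+O(x_eN^{-2}),\tag{5}$$
where $g_e=u_a+u_b'$, $u_a=p_a-\bar q_a$ and $u_b'=q_b-\bar p_b$. All $u_a$ and $u_b'$ are $O(\epsilon)$.

Let $S_k$ and $T_k$ be the rows and columns of the $k$th component of $F$. Then $x^*(S_k)=x^*(T_k)=:m_k>0$. Put
$$\bar u_k=\frac1{m_k}\sum_{a\in S_k}x_a^*u_a,\qquad d_k=r(S_k)-s(T_k).$$
Routes of $F$ cancel in $d_k$, so $|d_k|\le M$. They also cancel in the identity
$$\sum_{a\in S_k}r_au_a=\sum_{b\in T_k}\sum_ax_{ab}q_b-\sum_{a\in S_k}\sum_bx_{ab}q_b.$$
Since $q_b=1+O(\epsilon)$, we obtain
$$\bar u_k=-d_k/m_k+O(\epsilon^2).\tag{6}$$

Let $e=(a,b)\in J$, with $a\in S_k$ and $b\in T_l$. Regard $g_e-\bar u_k+\bar u_l$ as a linear form in $(u,u')$. It vanishes whenever $g_f=0$ for all $f\in F$, because then $u=-u'$ is constant on each component. So there are constants $\alpha_{ef}$ such that
$$g_e=\bar u_k-\bar u_l+\sum_{f\in F}\alpha_{ef}g_f.$$
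Define
$$\ell_e=\sum_{f\in F}\alpha_{ef}\Big(\frac{x_f}{v_f}-1\Big),\qquad \widetilde M=\sum_{e\in J}x_e\max\Big(1-\ell_e,\frac12\Big).$$
Here $\ell_e=O(\epsilon)$, so the maximum matters only on the discarded event of a large jump. By (5),
$$\mathbb E\Delta\ell_e=h\sum_f\alpha_{ef}g_f+O(\epsilon^2/N).$$
Also $\mathbb E|\Delta x_e\Delta\ell_e|\le Kx_eN^{-2}$ by Lemma 1. Combining these estimates with (6), we find
$$\mathbb E\Delta\widetilde M=h\sum_k\bar u_kd_k+O\Big(\frac{M\epsilon^2}N\Big)=-h\sum_k\frac{d_k^2}{m_k}+O\Big(\frac{M\epsilon^2}N\Big)\le KN^{-11/5}.\tag{7}$$

Now let $e$ be the largest route of $J$. In the row step, the expected number of moves out of $e$ is at least $cx_e$. By (A1), moves from $e$ into $J$ account for at most $Kx_eM$ of this. By Lemma 1(a), with probability at least $cM$ the only move of the round goes from $e$ into $F$.

On this event $\Delta\widetilde M=-(1+O(\epsilon))/N$. It follows that $\mathbb E(\Delta\widetilde M^{1/2})^2\ge cN^{-2}$. Together with (7) and the identity
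$$2\widetilde M^{1/2}\,\Delta\widetilde M^{1/2}=\Delta\widetilde M-(\Delta\widetilde M^{1/2})^2,$$
this gives $\mathbb E\Delta\widetilde M^{1/2}\le-cN^{-2}$. Apply (F2) to $\widetilde M^{1/2}$. ∎

At most $C^2$ routes can be lost. From any table with $D\le\epsilon$, the expected remaining time to $\min(\tau,\rho)$ is therefore at most $KN^2$. Markov's inequality and the Markov property give
$$\mathbb P\big(\min(\tau,\rho)>t_0+j\lceil2KN^2\rceil\big)\le2^{-j}.$$
Since w.h.p. $\rho>N^3$, this proves the bound on $\tau$. It also shows that w.h.p. $\tau<\rho$.

The bound on $\tau_1$ follows from Lemma 3(i) and (3). In particular, w.h.p. $\tau>t_0$. Finally, Theorem 1 and (4) keep $x(t)$ within $K\delta$ of $V$ for $\tau\le t\le e^{cN}$. For small $\delta$, every route of $V$ therefore stays occupied. ∎

### D. Proof of Theorem 3

**Lemma 7.** *For each vertex $v$ and each $\alpha>0$, there is $\delta>0$ with the following property for large $N$. From a table within $\delta$ of $v$, the probability of reaching the support of another vertex, with $D\le\epsilon$ throughout, is at most $\alpha$.*

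*Proof.* Every vertex $y\ne v$ uses a route outside $\operatorname{supp}v$. In a small fixed ball around $v$, Lemma 5 therefore applies to $G_{y,v}$, unless this function is zero and remains so. Hence $\sum_{y\ne v}G_{y,v}$ is a nonnegative supermartingale until the table leaves the ball. Its initial value is at most $K\delta^c$.

Suppose the table leaves the ball with $D\le\epsilon$. By (4), it is then within $K\epsilon$ of a convex combination giving weight at least $c$ to some vertex $y\ne v$. Thus $G_{y,v}\ge c$. The maximal inequality bounds the probability of this event by $K\delta^c$. By (4) again, the table must leave the ball to reach the support of another vertex. ∎

Two positive tables $x,y$ with the same loads and the same $\Lambda$ coincide. Indeed, $\log(x_{ab}/y_{ab})$ is then a row term plus a column term, so $\sum_e(x_e-y_e)\log(x_e/y_e)=0$.

Take $\delta$ from Lemma 7 with $\alpha=1/2$, and choose a positive $y\in\mathcal P$ within $\delta/2$ of $v$. Put $d=\Lambda(x)-\Lambda(y)$ and $R=|\Lambda(y)|+2$. By uniqueness, (3) and compactness, there is $R_0\in(0,1)$ such that $|d|\le R_0$ and $D\le\epsilon$ imply $|x-y|\le\delta/2$ for large $N$.

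Consider $\Psi=e^{-A|d|^2}$ on the annulus $R_0<|d|<R$. For fixed $d$, the function $\langle d,\Lambda\rangle$ equals $\Lambda_z$ for some $z$ with $|d|\le|z|\le K|d|$. Lemma 2 gives
$$\mathbb E\Delta\Psi\ge\Psi\,(cA^2R_0^2-KA)N^{-2}-O(N^{-3}),$$
which is nonnegative for a large constant $A$.

By Lemma 3, w.h.p. $|d|\le R-1$ at time $t_0$. Stop at the first time from $t_0$ on at which the table is outside the annulus, or at $\rho$. By (3), this happens no later than the loss of a route, so w.h.p. it happens before $\rho$. Optional stopping shows that the inner ball is reached before $\rho$ with probability at least
$$e^{-A(R-1)^2}-e^{-AR^2}-o(1).$$
Lemma 7 and $\mathbb P(\tau<\rho)\to1$ complete the proof. ∎

### E. Proof of Theorem 5

The points of $\mathcal P$ have $x_{12}=x_{21}=u\in[0,x_1^*]$, and settling corresponds to $u=0$. Let $\Gamma=\log\big(x_{12}x_{21}/(x_{11}x_{22})\big)$. On $\mathcal P$,
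$$\Gamma(u)=\log\frac{u^2}{(x_1^*-u)(x_2^*-u)},\qquad \Gamma'(u)=\frac{2\nu-u}{u(x_1^*-u)(x_2^*-u)},\qquad \Gamma(\nu)=0.$$

Fix a small $\delta>0$ and let $I=[\Gamma(\delta),\Gamma(x_1^*-\delta)]$. While $\Gamma\in I$ and $D\le\epsilon$, the table is uniformly within $o(1)$ of the point $u$ of $\mathcal P$ with the same $\Gamma$. This follows from the uniqueness argument of Appendix D.

Consider a row step. Put
$$X_b=N\Delta x_{1b},\qquad k_b=\frac{x_{1b}x_{2b}}{s_b},\qquad W'=\frac{Z_1}{r_1}-\frac{Z_2}{r_2}=W+o(1).$$
Given $Z$, the variables $X_1,X_2$ are independent signed binomials. They have means exactly $\sigma W'k_b$ and variances $\sigma|W'|k_b+O(1/N)$. Taylor's formula gives
$$\Delta\Gamma=\frac1N\Big(\frac{X_2}{k_2}-\frac{X_1}{k_1}\Big)+\frac1{2N^2}\sum_{b=1}^2X_b^2\Big(\frac1{x_{bb}^2}-\frac1{x_{3-b,b}^2}\Big)+O(Y^3/N^3).$$
The first term has conditional mean zero. Using $1/k_b=1/x_{1b}+1/x_{2b}$, we obtain
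$$N^2\,\mathbb E(\Delta\Gamma)^2=\sigma\,\mathbb E|W|\,\Gamma'(u)+o(1),\qquad N^2\,\mathbb E\Delta\Gamma=\tfrac12\sigma\,\mathbb E|W|\,B(u)+o(1),$$
where
$$B(u)=\frac1{x_1^*-u}+\frac1{x_2^*-u}-\frac2u+2\chi\Big(\frac u\nu-1\Big).$$
Column steps give the same expressions.

Define $f$ by $f(\Gamma(u))=\int_0^u\omega$. Then
$$f'(\Gamma(u))=u^2(x_1^*-u)(x_2^*-u)\,e^{\chi u(2\nu-u)/\nu},$$
whose logarithmic derivative in $u$ is $-B(u)$. Hence $\Gamma'f''+Bf'=0$, and $\mathbb E\Delta f(\Gamma)=o(N^{-2})$ uniformly on $I$.

By Lemma 3, $\Gamma\to0$ in probability at time $t_0$. Stop when $\Gamma$ leaves $I$ or at $\rho$. By Lemma 6 this takes $O(N^2)$ steps in expectation, and w.h.p. it occurs before $\rho$. The overshoot tends to zero in probability, since the expected sum of $|\Delta\Gamma|^3$ is $O(1/N)$.

By optional stopping, the probability of leaving $I$ at its lower end tends to
$$\int_\nu^{x_1^*-\delta}\omega\ \Big/\int_\delta^{x_1^*-\delta}\omega .$$
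At either exit, the table is within $K\delta$ of the corresponding vertex. Applying Lemma 7 and letting $\delta\to0$ proves the theorem. ∎
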